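# The Confusion Limit of the Poisson-Gauss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson inverse problem with a Bernoulli design and additive Gaussian noise, the total flux of the signal sets the noise level and also limits the complexity of the signal. We ask how accurately a signal can be measured when a bound $\mu$ on its flux replaces sparsity. We find the sharp constant, for reconstruction and for confidence intervals. The unresolved entries act as a second noise of size $\mu\sqrt{\log(p/n)/2n}$, and the two noise levels add linearly rather than in squares.

## 1 Introduction

In photon-limited imaging, a non-negative signal $x^*\in\mathbb R^p$ is observed through $n\ll p$ random masks. The Poisson-Gauss model for such measurements is
$$y_i=\mathcal P(\langle a_i,x^*\rangle)+\sigma g_i,\qquad i\in[n].\tag{1}$$
Here $\mathcal P(\lambda)$ is a Poisson variable with mean $\lambda$, the $g_i$ are standard Gaussians, and $A=[a_1,\dots,a_n]^T$ has i.i.d. Bernoulli entries with a fixed parameter $q\in(0,1)$.

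Hunt et al. (2019) analyzed the LASSO in this model for $\sigma=0$. Abdalla and Kur (2024) allowed $\sigma>0$ and built confidence intervals by debiasing. They assume that $x^*$ is $s$-sparse with $s\log^2p\ll n$, and that its *flux* $\|x^*\|_1$ is $O(n/\log p)$.

The flux has two roles in (1). It determines the shot noise, because the mean count is $q\|x^*\|_1$. It is also an $\ell_1$ norm, so it limits the number of bright entries. This suggests discarding sparsity and working with
$$\mathcal X(\mu)=\{x\in\mathbb R^p:\ x\ge0,\ \|x\|_1\le\mu\}.$$
A signal in this class may contain many sources that are too faint to locate but that disturb every measurement. Astronomers call this *confusion*. We ask how much confusion a given amount of light can create.

To state the answer, set
$$L=\log\frac pn,\qquad \nu=\sqrt{\frac{q\mu+\sigma^2}{q(1-q)}},\qquad \rho=\mu\sqrt{\frac L{2n}},\qquad \tau=\nu+\rho .$$
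Fix $\alpha\in(0,1)$. Let $\ell^*(b)$ be the infimum of the lengths $\ell$ for which some interval $\widehat x_1\pm\ell/2$ covers $x_1^*$ with probability at least $1-\alpha$, for all $x^*\in\mathcal X(\mu)$ with $x^*_1\le b$. Estimators may be randomized, and probabilities include the draw of $A$.

**Theorem 1 (Main Result).** *Let $n,\mu\to\infty$ with $\log\log n\ll L\le n^{o(1)}$, and let $\sigma\ge0$ depend arbitrarily on $n$.*

1. *For every $\varepsilon>0$, there is an estimator, using neither $\mu$ nor $\sigma$, such that*
$$\inf_{x^*\in\mathcal X(\mu)}\mathbb P\big(\nu^2+\|\widehat x-x^*\|_2^2\le(1+\varepsilon)(\nu+\rho)^2\big)\to1 .$$
*With $1-\varepsilon$ in place of $1+\varepsilon$, this infimum tends to zero for every estimator.*

2. *If $\tau/\sqrt n\ll b\ll\mu$, then*
$$\ell^*(b)=(2+o(1))\,\Phi^{-1}(1-\alpha/2)\,\frac{\nu+\rho}{\sqrt n}.$$

The condition $b\ll\mu$ says that the entry of interest carries a vanishing fraction of the flux bound. There is no upper bound on $\mu$. When $\rho\gtrsim\nu$, Item 1 identifies the minimax squared error as $2\nu\rho+\rho^2$. When $\sigma=0$, confusion lengthens the interval by the factor
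$$\frac\tau\nu=1+\sqrt{\frac{(1-q)\,\mu\log(p/n)}{2n}} .$$
So for $p\ge n^{1+c}$, the flux condition of Abdalla and Kur is the scale at which confusion begins to matter.

Minimax rates are known for $\ell_1$ balls (Raskutti, Wainwright and Yu, 2011) and for sparse Poisson problems (Jiang, Raskutti and Willett, 2014). Sharp constants are known in the sequence model (Donoho and Johnstone, 1994), which accounts for the term $2\nu\rho$, and in sparse regression with vanishing error (Guo et al., 2024).

When the error is not small compared with the noise, the closest results concern the LASSO with a Gaussian design. Zhou et al. (2021) bound its root prediction risk by $\nu+\mu\sqrt{2\log p/n}\ge\nu+2\rho$, to leading order. Donoho, Johnstone, Maleki and Montanari (2011) show that its worst-case squared error on the $\ell_1$ ball, without noise and under extreme undersampling, is $4\rho^2$. Our upper bound applies in their setting too and gives $\rho^2$, so there the optimally tuned LASSO loses at least a factor of four. To our knowledge, the optimal constant over all estimators had not been determined in this regime.

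Our estimator searches over subsets, and we do not know whether its constant is attainable in polynomial time. We also do not prove a separate lower bound for the LASSO under (1).

Section 2 treats reconstruction, Section 3 constructs the intervals, and Section 4 proves both lower bounds. Two technical lemmas are proved in the Appendix.

**Notation.** Write $\kappa=q(1-q)$ and $\xi_{ij}=(a_{ij}-q)/\sqrt\kappa$. We drop the index $i$ for a generic observation. For a function $Z$ of one observation, $\|Z\|_n^2=n^{-1}\sum_iZ_i^2$. Constants $C,c>0$ may depend on $q$, and "with high probability" means with probability tending to one. Upper bounds are proved along arbitrary sequences of signals, so they are uniform. We use two standard facts.

- If an $N\times d$ matrix has i.i.d. standardized sub-Gaussian entries, then with probability at least $1-2e^{-t^2}$ its singular values lie within $C(\sqrt d+t)$ of $\sqrt N$ (Vershynin, 2018, Theorem 4.6.1).
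- (Lindeberg's inequality.) Replacing a sum of independent centered variables $U_j$ by a Gaussian of equal variance changes the expectation of $f$ by at most $C\|f'''\|_\infty\sum_j\mathbb E|U_j|^3$.

## 2 Reconstruction in the Poisson-Gauss Model

Fix a small $\delta>0$, and set $r=(1+\delta)L/n$ and $K=\lceil n/(\delta L)\rceil$. We use a variant of the extended BIC of Chen and Chen (2008):
$$(\widehat c,\widehat x)\in\operatorname*{argmin}_{c\in\mathbb R,\ \|w\|_0\le K}\ e^{r\|w\|_0}\,\|y-c\mathbf 1-Aw\|_2 .\tag{2}$$
Let $\nu_*^2=(q\|x^*\|_1+\sigma^2)/\kappa\le\nu^2$. The prediction risk satisfies
$$\mathcal R(c,w):=\kappa^{-1}\mathbb E(y-c-\langle a,w\rangle)^2\ge\nu_*^2+\|w-x^*\|_2^2 .$$

**Proposition 2.** *For $x^*\in\mathcal X(\mu)$, with high probability $\sqrt{\mathcal R(\widehat c,\widehat x)}\le\nu_*+\rho+C\delta\tau$. The same holds if (2) is computed from any $\tilde y$ with $\|\tilde y-y\|_2=o_P(\sqrt n\,\tau)$.*

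This gives the upper bound in Item 1, because $(\nu_*+\rho+C\delta\tau)^2-\nu_*^2$ increases with $\nu_*$.

Let $u_1\ge u_2\ge\cdots$ be the ordered magnitudes of the entries of $x^*$. The population version of (2) has the value
$$W=\min_{0\le k\le K}e^{rk}\Big(\nu_*^2+\sum_{j>k}u_j^2\Big)^{1/2}.$$
A minimum of this type governs the Bayes error for finite-alphabet priors under Gaussian designs (Luneau, Barbier and Macris, 2020; see also Reeves, Xu and Zadik, 2019). The first lemma bounds $W$ by the flux, and it is the source of the linear addition.

**Lemma 1.** $W\le\mu\sqrt{r/2}+\max\{e^r\nu_*,\,e^{-rK}W\}$. *In particular, $W\le\nu_*+\rho+C\delta\tau$ for large $n$.*

**Proof.** Assume $W>0$. Since $W\ge\nu_*$, there is a largest integer $0\le m\le K$ with $We^{-rm}\ge\nu_*$. Define $t_j\ge0$ by $t_j^2=W^2(e^{-2r(j-1)}-e^{-2rj})$ for $j\le m$, and $t_j=0$ otherwise. For $k<m$,
$$\sum_{j>k}u_j^2\ge W^2e^{-2rk}-\nu_*^2\ge\sum_{j>k}t_j^2 .$$
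Thus $u_j>0$ for $j\le m$, and all tail sums of $t_j^2-u_j^2$ are non-positive. Sum over the indices with $u_j>0$. Since $1/u_j$ is non-decreasing, summation by parts gives
$$\sum_j(t_j-u_j)\le\sum_j\frac{t_j^2-u_j^2}{2u_j}\le0 .$$
Consequently,
$$\mu\ge\sum_jt_j=\sqrt{\coth(r/2)}\,(W-We^{-rm})\ge\sqrt{2/r}\,(W-We^{-rm}).$$
Finally, either $m=K$ or $We^{-rm}<e^r\nu_*$. ∎

The second lemma measures how much irrelevant columns can reduce a residual. Its proof is in the Appendix.

**Lemma 2.** *Let $\xi\in\mathbb R^p$ have i.i.d. standardized sub-Gaussian entries, and let $T\subset[p]$ have size $o(n)$. Suppose that $\mathbb E[\zeta|\xi]=0$, $\mathbb E\zeta^2=1$, $\mathbb E\zeta^4\le C$, and that $(\zeta,\xi_T)$ is independent of $\xi_{T^c}$. For $Z=c+c'\zeta+\langle\xi,w\rangle$, set*
$$m(Z)=\|w_{T^c}\|_0,\qquad h(Z)=(c^2+c'^2+\|w_T\|_2^2)^{1/2}.$$
*Fix $B>0$. Uniformly over $t\in(0,B]$ and all such $Z$ with $\mathbb EZ^2=1$ and $m(Z)\le Bn/L$,*
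$$t\|Z\|_n^2\ge\max\{\log(1+t),\ 1+\log(t\,h(Z)^2)\}-\frac{2m(Z)L}n-o_P(1).$$

**Proof of Proposition 2.** We first remove the dependence of the noise on most columns. Let $T$ index the $\lceil n/\sqrt L\rceil$ largest entries of $x^*$, so that $\|x^*_{T^c}\|_2^2\le\mu^2/|T|=o(\tau^2)$. Write $y=\Pi(\lambda)+\sigma g$, where $\Pi$ is a unit-rate Poisson process and $\lambda=\langle a,x^*\rangle$. Put
$$\lambda'=\langle a,x^*_T\rangle+q\|x^*_{T^c}\|_1,\qquad \zeta=\frac{\Pi(\lambda')-\lambda'+\sigma g}{\sqrt\kappa\,\nu_*}.$$
If $\nu_*<1$, take instead an independent standard Gaussian $\zeta$. In both cases $\zeta$ satisfies the hypotheses of Lemma 2. Since $\tau\to\infty$,
$$\mathbb E(\Pi(\lambda)-\Pi(\lambda'))^2=\mathbb E|\lambda-\lambda'|+\mathbb E|\lambda-\lambda'|^2=o(\tau^2).$$
Hence, for a constant $c^*$,
$$y/\sqrt\kappa=c^*+\langle\xi,x_T^*\rangle+\nu_*\zeta+e,\qquad\|e\|_{L^2}=o(\tau).\tag{3}$$

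Next, let $Z=(y-\widehat c-\langle a,\widehat x\rangle)/\sqrt\kappa-e$. This has the form in Lemma 2, with $c'=\nu_*$ and $w=x_T^*-\widehat x$. Its population norms are computed with the coefficients held fixed.

Compare (2) with the candidate that keeps the $k$ largest entries of $x^*$ and has a centered residual, where $k$ attains $W$. That residual, divided by $\sqrt\kappa$, has second moment $W^2e^{-2rk}$ and fourth moment $O(\tau^4)$. As $e^{rK}$ is bounded, Chebyshev's inequality yields
$$e^{r\|\widehat x\|_0}\|Z\|_n\le W+o_P(\tau).$$
This remains true when $\tilde y$ is used. The definition of $W$ also gives $h(Z)\ge We^{-r\|\widehat x_T\|_0}-o(\tau)$. Therefore
$$\|Z\|_n\le\min\{W,\ e^{-rm(Z)}h(Z)\}+o_P(\tau).\tag{4}$$

Let $N=\|Z\|_{L^2}$. By (3), $\sqrt{\mathcal R(\widehat c,\widehat x)}\le N+o(\tau)$, so we may work on the event $N\ge\delta\tau$. Put $\eta=\|Z\|_n/N$, $h=h(Z)/N$ and $\omega=m(Z)L/n\le2/\delta$. We apply Lemma 2 to $Z/N$ three times.

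1. Take $t=e^{1+4/\delta}-1$. Then $\eta$ is bounded away from zero with high probability. By (4), so is $h$.
2. Take $t=e^{2\omega}/h^2$, which is now bounded. Then $\eta\ge he^{-\omega}-o_P(1)$. But (4) gives $\eta\le he^{-(1+\delta)\omega}+o_P(1)$. Thus $\omega=o_P(1)$.
3. It follows that $\eta^2\ge t^{-1}\log(1+t)-o_P(1)$ for each fixed $t>0$. Letting $t\downarrow0$ gives $\eta\ge1-o_P(1)$.

By (4), $N\le W+o_P(\tau)$, and Lemma 1 completes the proof. ∎

Beyond (3) and the moment bounds, the argument uses only $L\to\infty$ and $\log p=o(n)$. For noiseless Gaussian measurements of a signed vector with $\|x^*\|_1\le\mu$, the decomposition (3) holds with $\kappa=1$, $\nu_*=0$ and $\tau=\rho$. This justifies the comparison with the LASSO in the introduction.

## 3 The Debiased Algorithm without Sparsity

For convex estimators and Gaussian designs, the variance after debiasing is known to be the noise variance plus the squared error (Bellec and Zhang, 2023). We need this for the discontinuous estimator (2), and halving the sample would lose the constant. We use cross-fitting (Chernozhukov et al., 2018), with a little artificial noise that hides the first column from the fits.

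Choose $\varsigma$ with $b+\tau^2/\sqrt L\ll\varsigma^2\ll\tau^2$. This is possible because $b\ll\mu\le\tau^2$.

> **Algorithm 1: Debiasing under a flux bound**
>
> 1. From the first $n_0=\lceil n/\sqrt L\rceil$ rows, compute $\tilde\beta=(n_0\sqrt\kappa)^{-1}\sum_{i\le n_0}\xi_{i1}y_i$.
> 2. On the set $I$ of remaining rows, put $\tilde y_i=y_i-a_{i1}\tilde\beta+\varsigma g_i'$, with fresh standard Gaussians $g_i'$.
> 3. Divide $I$ into $\lceil1/\delta\rceil$ nearly equal folds. For each fold, solve (2) on the other folds, using $\tilde y$ and columns $2,\dots,p$. Let $\widehat f_i$ be the resulting prediction for a row $i$ of the omitted fold.
> 4. Return
> $$\widehat x_1^d=\tilde\beta+\frac1{|I|\sqrt\kappa}\sum_{i\in I}\xi_{i1}\big(y_i-a_{i1}\tilde\beta-\widehat f_i\big).$$

**Proposition 3.** *For $x^*\in\mathcal X(\mu)$ with $x_1^*\le b\ll\mu$, and every $z>0$,*
$$\liminf\ \mathbb P\big(\sqrt n\,|\widehat x^d_1-x_1^*|\le(1+C\delta)z\tau\big)\ge2\Phi(z)-1 .$$

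Since $\delta$ is arbitrary, this gives the upper bound in Item 2.

**Proof.** The pilot $\tilde\beta$ is unbiased, with variance at most $C(\mu^2+\nu^2)/n_0=O(\tau^2/\sqrt L)$. We may therefore condition on it and assume $|\tilde\beta-x_1^*|=o(\varsigma)$.

Write $y_i=y_i^0+\mathcal P(a_{i1}x_1^*)$, where $y^0$ follows (1) without the first column. Set
$$w_i=y_i-y_i^0-a_{i1}\tilde\beta,\qquad u_i=w_i+\varsigma g_i',\qquad R_i=(y_i^0-\widehat f_i)/\sqrt\kappa .$$
Then $\tilde y=y^0+u$ and $\mathbb Ew_i^2=o(\varsigma^2)$. The pairs $(a_{i1},u_i)$ are i.i.d. and independent of $y^0$ and the other columns. Since $\xi_{i1}w_i/\sqrt\kappa$ has mean $x_1^*-\tilde\beta$,
$$\widehat x_1^d-x_1^*=\frac1{|I|}\sum_{i\in I}\xi_{i1}R_i+o_P(\tau/\sqrt n).$$

Each fit uses at least $(1-\delta-o(1))n$ rows, and $\|u\|_2=o_P(\sqrt n\,\tau)$, so Proposition 2 applies. Given the other folds, the $R_i$ of one fold are i.i.d. With high probability their second moment is at most $(1+C\delta)\tau^2$. Their fourth moment is then $O(\tau^4)$, since each is an affine function of $\xi_i$ plus the noise. Thus, with high probability,
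$$\sum_iR_i^2\le(1+C\delta)n\tau^2,\qquad\text{and also}\qquad\sum_i|R_i|^3=O_P(n\tau^3).\tag{5}$$

Let $\pi_i=\mathbb E[\xi_{i1}|u_i]$, which is bounded and centered. The laws of $(\xi_{i1},u_i)$ and $(\xi_{i1},\varsigma g_i')$ differ by at most $\mathbb E|w_i|/\varsigma=o(1)$ in total variation. Hence $\mathbb E|\pi_i|\to0$. The $\pi_i$ of one fold are independent of each other and of the $R_i$ of that fold. Working fold by fold, we get
$$\sum_i\pi_iR_i=o_P(\sqrt n\,\tau),\qquad\sum_i|\pi_i|R_i^2=o_P(n\tau^2).$$

Finally, condition on $y^0$, $u$ and columns $2,\dots,p$. This fixes every $R_i$. The variables $\xi_{i1}-\pi_i$ are then independent, centered and bounded, with variance at most $1+C|\pi_i|$. By (5) and Lindeberg's inequality, the conditional law of $\sum_i(\xi_{i1}-\pi_i)R_i/(\sqrt n\,\tau)$ is within $o_P(1)$, in Lévy distance, of a centered Gaussian with variance at most $1+C\delta$. ∎

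## 4 Lower Bounds in the Poisson-Gauss Model

The following result completes the proof of Theorem 1.

**Proposition 4.** *The lower bounds in both items of Theorem 1 hold. In Item 2, it suffices that $\tau/\sqrt n\ll b\le\mu$ and that the coverage is $1-\alpha-o(1)$.*

Fix a small $\delta>0$, on which constants may now depend. Put $R=\tau/\nu$. By passing to subsequences, we may treat $R\le L\log n$ and $R>L\log n$ separately.

### 4.1 The case when $R\le L\log n$

Let $v=q\mu+\sigma^2=\kappa\nu^2$. Call a sequence *negligible* if it is $o(R^{-j})$ for every fixed $j\ge0$. Our assumptions make $e^{-L}$ and $L/n$ negligible. So is $1/v$, because $v\to\infty$ and $R>2$ forces $\mu>n/L$. By Hölder's inequality,
$$\|U\|_{L^1}\text{ negligible and }\|U\|_{L^4}\le C\quad\Longrightarrow\quad\|U\|_{L^2}\text{ negligible}.\tag{6}$$

**The prior.** Each source will be just too faint to be located against the noise and all the fainter sources. This is the geometric power allocation of sparse superposition codes (Joseph and Barron, 2014), used slightly above capacity. In this section set
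$$r=(1-\delta)L/n,\qquad V_l=\nu^2e^{2rl},\qquad t_l=\sqrt{V_l-V_{l-1}}\le\sqrt{2rV_l}.$$
Let $k$ be the largest integer with $\sqrt{V_k}\le\nu+(1-\delta)\rho$. Then $k\le r^{-1}\log R=o(n)$, and for large $n$,
$$\sqrt{V_k}\ge(1-2\delta)\tau,\qquad\sum_{l=1}^kt_l=\sqrt{\coth(r/2)}\,(\sqrt{V_k}-\nu)\le(1-\delta/3)\mu .\tag{7}$$

Choose disjoint sets $S_0,\dots,S_k\subset\{2,\dots,p\}$, with $|S_0|=n$ and $|S_l|=M:=\lfloor p/2n\rfloor$ for $l\ge1$. Draw independent uniform indices $J_l\in S_l$, and define
$$X=\sum_{l=1}^kt_le_{J_l},\qquad\gamma=\mu-\|X\|_1,\qquad x^\beta=\beta e_1+X+\frac{\gamma-\beta}n\mathbf 1_{S_0}.$$
Here $0\le\beta\le\bar\beta$, for a bound $\bar\beta=o(\mu)$ chosen below. Every $x^\beta$ belongs to $\mathcal X(\mu)$.

Let $\bar a_i$ be the average of $a_i$ over $S_0$. The event $\Omega=\{\min_{i\le n}\bar a_i\ge q-n^{-1/3}\}$ has high probability. Put $\lambda_0=(q-n^{-1/3})(\gamma-\bar\beta)\ge c\mu$. On $\Omega$, the responses can be generated as
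$$y_i=Y_i+\mathcal P\big(\beta a_{i1}+(\gamma-\beta)\bar a_i-\lambda_0\big),\qquad Y_i=\mathcal P(\lambda_0+\langle a_i,X\rangle)+\sigma g_i .\tag{8}$$
Unconditionally, the $Y_i$ are i.i.d. with variance $(1+o(1))\kappa V_k$.

**Scores.** Write $\Delta f(y)=f(y+1)-f(y)$. Suppose that $Y=N+\sigma g$, with $N\sim\mathcal P(u)$ and $c\mu\le u\le\mu$. Let $\psi=N/u-1$ if $\sigma^2\le\mu$, and $\psi=e^{g/\sigma-1/(2\sigma^2)}-1$ otherwise. For $|f|\le1$,
$$\mathbb E\Delta f(Y)=\mathbb E\psi f(Y),\qquad\|\psi\|_{L^4}\le C/\sqrt v,\qquad|\mathbb E\Delta^2f(Y)|\le C/v .\tag{9}$$
The first two claims are direct computations. For the third, split $Y$ into two i.i.d. summands and apply the first identity to each.

The next lemma, proved in the Appendix, says that a single measurement behaves like a Gaussian one.

**Lemma 3.** *Let $0\le l\le k$ and $\Lambda=\lambda+\sum_{j\le l}t_j\chi_j$, where the $\chi_j$ are independent Bernoulli$(q)$ variables, $\lambda\ge\lambda_0$ is deterministic, and $\Lambda\le\mu$. Let $Y=\mathcal P(\Lambda)+\sigma g$, and set*
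$$s(Y)=\mathbb E[\psi|Y],\qquad\bar s(Y)=\frac{Y-\mathbb EY}{\operatorname{Var}Y},\qquad\bar\chi_j=\frac{\chi_j-q}{\sqrt\kappa}.$$
*Uniformly in $l$ and $\lambda$, we have $\|s(Y)-\bar s(Y)\|_{L^2}=o(1/\tau)$. For $l\ge1$, the variable $Z=\mathbb E[\bar\chi_l|Y]$ satisfies, also uniformly,*
$$\mathbb EZ^2\le(1+o(1))\frac{\kappa t_l^2}{\operatorname{Var}Y},\qquad\mathbb E|Z|^3=o(r).$$

We now show that the design and the other measurements do not help to predict $Y_i$. Extend $A$ and $Y$ to $n'=\lceil(1+\delta/2)n\rceil$ rows, and put $\mathcal D_i=(A,Y_1,\dots,Y_{i-1})$. The proof combines soft covering (Han and Verdú, 1993; Hayashi, 2006) with the monotonicity of information increments used by Reeves and Pfister (2019).

**Lemma 4.** *Let $Y'$ be a copy of $Y_1$ independent of everything else. For $i\le n+1$, the total variation distance between $(Y_i,\mathcal D_i)$ and $(Y',\mathcal D_i)$ is at most $\eta:=Ce^{-cL}$.*

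**Proof.** Let $A_l$ be the block of columns $S_l$, and let $\chi_{il}=a_{i,J_l}$. Fix $1\le l\le k$ and put $O_i=(Y_i,(\chi_{ij})_{j>l})$. The blocks are independent, and they affect $Y$ only through their selected columns. The mutual information therefore satisfies
$$I(A_l;Y\,|\,A_{>l})\le I(A_l;Y,A_{>l},J_{>l})=I(A_l;O).$$

The pairs $(\chi_{il},O_i)$ are i.i.d. in $i$. Let $Z_i=\mathbb E[\bar\chi_{il}|O_i]$. The density of one pair with respect to the product of its marginals is $1+\bar\chi_{il}Z_i$. The corresponding density of $(A_l,O)$ is thus
$$\frac1M\sum_{j\in S_l}\Gamma_j,\qquad\Gamma_j=\prod_{i\le n'}(1+\xi_{ij}Z_i).$$
Given $J_l$, its column and $O$, each $\Gamma_j$ with $j\ne J_l$ has mean one. Take $\theta=\delta/4$. Jensen's inequality and $\log(1+w)\le w^\theta/\theta$ give
$$I(A_l;O)\le\mathbb E\log(1+\Gamma_{J_l}/M)\le\theta^{-1}M^{-\theta}\big(\mathbb E(1+\bar\chi_lZ)^\theta\big)^{n'}.$$
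The last expectation equals that of $(1+\bar\chi_lZ)^{1+\theta}$ under the product law. By Taylor's formula, it is at most
$$1+\tfrac12\theta(1+\theta)\mathbb EZ^2+C\,\mathbb E|Z|^3 .$$

We apply Lemma 3 conditionally on $\chi_{>l}$. For one row,
$$\operatorname{Var}(Y|\chi_{>l})=\big(\sigma^2+\mathbb E[Y|\chi_{>l}]\big)+\kappa V_l-v .$$
The term in parentheses is always at least $cv$. Its mean is $(1+o(1))v$, and its standard deviation is at most $\tau=o(v)$. Hence $\mathbb EZ^2\le(1+o(1))t_l^2/V_l\le(2+o(1))r$, and
$$I(A_l;O)\le\theta^{-1}\exp\big(\theta[(1+\theta+o(1))rn'-\log M]\big)\le Ce^{-cL}.$$
Here we used $rn'\le(1-\delta/2)L$ and $\log M=L-O(1)$. Summing over $l$ yields $I(A;Y)\le Cne^{-cL}$.

Since the $Y_i$ are independent, $I(A;Y)=\sum_{i\le n'}I(Y_i;\mathcal D_i)$. The summands are non-decreasing, by exchangeability of the rows. Each of the first $n+1$ is therefore at most $I(A;Y)/(n'-n)$, and Pinsker's inequality concludes the proof. ∎

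By coupling, Lemma 4 implies, for every function $H$,
$$|\mathbb EH(Y_i,\mathcal D_i)-\mathbb EH(Y',\mathcal D_i)|\le\sqrt\eta\,\big(\|H(Y_i,\mathcal D_i)\|_{L^2}+\|H(Y',\mathcal D_i)\|_{L^2}\big).\tag{10}$$

**Lemma 5.** *For $i\le n$, the score $s_i=\mathbb E[\psi_i|A,Y_1,\dots,Y_n]$ satisfies $\|s_i-\bar s(Y_i)\|_{L^2}=o(1/\tau)$.*

**Proof.** By symmetry, take $i=n$. For $|f|\le1$ and integers $m\ge0$, put
$$\phi(m)=\mathbb Ef(Y_n+m,\mathcal D_n)-\mathbb Ef(Y'+m,\mathcal D_n).$$
Lemma 4 gives $|\phi|\le2\eta$, and (9) gives $|\Delta^2\phi|\le C/v$. So $|\Delta\phi(0)|\le4\eta/m+C(m-1)/v$ for all $m\ge1$. The choice $m=\lceil\sqrt{\eta v}\rceil$ yields
$$|\mathbb Es_nf(Y_n,\mathcal D_n)-\mathbb Es(Y')f(Y',\mathcal D_n)|=|\Delta\phi(0)|\le C\sqrt{\eta/v}.$$
By (10), we may replace $Y'$ by $Y_n$ at the same cost. Taking the supremum over $f$ shows that $\sqrt v\,\|s_n-s(Y_n)\|_{L^1}\le C\sqrt\eta$. Now use (6) and Lemma 3. ∎

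**The reconstruction error.** Take $\bar\beta=0$, and let $\bar X=\mathbb E[X|\mathcal D_{n+1}]$, which depends only on the first $n$ rows. Since $\|X\|_1$ is deterministic,
$$\mathbb E[Y_{n+1}|\mathcal D_{n+1}]-\mathbb EY_{n+1}=\sqrt\kappa\,\langle\xi_{n+1},\bar X\rangle .$$
The $L^1$ norm of the right side is at least $c\,\mathbb E\|\bar X\|_2$, by Khintchine's inequality. That of the left side is at most $C\tau\sqrt\eta$, by (10). Thus $\mathbb E\|\bar X\|_2=o(\tau)$.

Given an estimator $\widehat x$, let $u$ be the normalized positive part of its restriction to $S_1\cup\dots\cup S_k$, or zero if that part vanishes. On $\Omega$, the data are a randomized function of $\mathcal D_{n+1}$, by (8). Hence $\mathbb E\,1_\Omega\langle u,X\rangle\le\mathbb E\|\bar X\|_2$. As $\langle u,X\rangle\ge0$, Markov's inequality gives
$$\nu^2+\|\widehat x-x^0\|_2^2\ge\nu^2+\|X\|_2^2-\langle u,X\rangle^2=V_k-o_P(\tau^2).$$
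Together with (7), this proves the lower bound in Item 1.

**The length of the interval.** Fix $d>0$ and an integer $m$, and take $\bar\beta=md\sqrt{V_k/n}=o(b)$. For $h\in[0,md]$, let $\mathbb P_h$ be the law of the data under the random signal $x^\beta$ with $\beta=h\sqrt{V_k/n}$.

For a test $0\le f\le1$, put $\pi(h)=\mathbb E_h1_\Omega f$. Differentiate the additional Poisson term in (8), and apply (9) to each $Y_i$. This gives
$$\pi'(h)=\mathbb E\,1_\Omega f(A,y)\Psi,\qquad\Psi=\sqrt{V_k/n}\,\sum_{i\le n}(a_{i1}-\bar a_i)s_i .$$
The variable $\Psi$ does not depend on $h$. Its coefficients $a_{i1}-\bar a_i$ are i.i.d., centered, of variance $\kappa+o(1)$, and independent of all the $(Y_j,s_j)$. By Lemma 5, replacing $s_i$ by $\bar s(Y_i)$ changes $\Psi$ by $o(1)$ in $L^2$. The resulting sum has i.i.d. terms of bounded kurtosis, and its variance tends to one. Hence $\Psi\to N(0,1)$ in the Wasserstein-1 distance.

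For every real $z$, we have $\pi'\le\mathbb E(\Psi-z)_++z\pi$. Let $\varphi=\Phi'$. Optimizing over $z$ gives, uniformly in $f$ and $h$,
$$\pi'\le\varphi(\Phi^{-1}(\pi))+o(1).$$
The integral of $1/(\varphi(\Phi^{-1}(t))+o(1))$ from $\pi(h)$ to $\pi(h+d)$ is therefore at most $d$. Among intervals of a given length, this integral is smallest for the one centered at $1/2$. It follows that
$$\|\mathbb P_{h+d}-\mathbb P_h\|_{TV}\le2\Phi(d/2)-1+o(1).\tag{11}$$

Suppose that an interval centered at $\widehat x_1$ has length less than $d\sqrt{V_k/n}$ and coverage $1-\alpha-o(1)$. Let $E_j=\{\widehat x_1>(j+\frac12)d\sqrt{V_k/n}\}$. For $0\le j\le m$, coverage gives
$$1-\alpha-o(1)\le\mathbb P_{jd}(E_{j-1})-\mathbb P_{jd}(E_j).$$
Summing over $j$ and using (11), we obtain $(m+1)(1-\alpha)\le1+m(2\Phi(d/2)-1)$. Since $m$ is arbitrary, $d\ge2\Phi^{-1}(1-\alpha/2)$. By (7), this proves the lower bound in Item 2.

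### 4.2 The case when $R>L\log n$

Here $\tau\sim\rho$. We spend a small part of the flux to simulate Gaussian noise, and so reduce to the previous case.

Let $B$ consist of the last $N=C_0n$ columns of the design, where $C_0$ is a large even integer. Let $A'$ consist of the other columns. Pair the columns of $B$, and let $B_-$ be the matrix of their differences. It has centered i.i.d. entries, so with high probability
$$BB^T\succeq\tfrac12B_-B_-^T\succeq c_0n\,\mathrm{Id}.$$
Independently of the design, draw $w\in\mathbb R^N$ with i.i.d. Gaussian entries of mean $\delta\mu/2N$ and standard deviation $\omega=\delta\mu/(4N\sqrt{\log N})$. With high probability, $w\ge0$ and $\|w\|_1\le\delta\mu$. Put $\sigma_0=\omega\sqrt{c_0n}$.

Suppose we observe $A'x+\sigma_0g$, with $x\ge0$ and $\|x\|_1\le(1-\delta)\mu$. Draw $B$, and add an independent Gaussian vector with mean $B\,\mathbb Ew$ and covariance $\omega^2BB^T-\sigma_0^2\mathrm{Id}$. Given the design, the result has the law of $A'x+Bw$. Now apply the Poisson and Gaussian noise of (1) to its positive part. Up to $o(1)$ in total variation, this produces data from the original model with a random signal $(x,w)\in\mathcal X(\mu)$ independent of the design.

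Next, consider (1) in dimension $p-N$, with parameters
$$\mu'=D(1-\delta)\mu,\qquad\sigma'=D\sigma_0,\qquad b'=D(1-\delta)b,$$
where $D=D_n$ is large. If $y'$ is the response to the signal $Dx$, then $(A',y'/D)$ is within $n\sqrt{\mu/D}/\sigma_0$ of $(A',A'x+\sigma_0g)$ in total variation. Choose $D\ge1$ so that this tends to zero.

Any procedure for the original problem thus yields one for the new problem. Its error bounds are multiplied by $D$, and its success probability drops by at most $o(1)$. In the new problem,
$$\rho'/\nu'\asymp\sqrt{L\log n},\qquad\tau'\sim\rho'\sim(1-\delta)D\tau .$$
Section 4.1 therefore applies to it. Letting $\delta\downarrow0$ proves Proposition 4. ∎

## Appendix

**Proof of Lemma 2.** For $h\in[0,1]$, put $z=1+t(1-h^2)$ and
$$F_t(h)=\log z+\frac{th^2}z=\log z+\frac{1+t}z-1 .$$
The second form shows that $F_t$ is non-decreasing in $h$, so $F_t(h)\ge\log(1+t)$. The first form gives $F_t(h)\ge1+\log(th^2)$. It suffices to prove the lemma with $F_t(h(Z))$ in place of the maximum.

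Fix $t$ and $\gamma>0$. For $U\subset T^c$ of size $m\le Bn/L$, the normalized $Z$ with $w$ supported in $T\cup U$ form a sphere of dimension $o(n)$. Choose a $\gamma$-net of it, using the same coefficient vectors for every $U$ of size $m$. There are $e^{o(n)}$ coefficient vectors in total.

For a net point, write $Z=H+G$, where $G$ collects the terms $w_j\xi_j$ with $j\in U$ and $|w_j|\le\theta$. The constant $\theta$ is chosen below. The variables $H$ and $G$ are independent, and $\bar h:=\|H\|_{L^2}\ge h(Z)$. As $H$ uses at most $\theta^{-2}$ coordinates outside $T$, the number of possible $H$ is at most $e^{o(n)}p^{1/\theta^2}=e^{o(n)}$.

Since $\mathbb EH^4\le C$, there is a $D=D(\gamma)$ with $\mathbb E\min(H^2,D)\ge\bar h^2-\gamma$. By Hoeffding's inequality and a union bound, the events
$$\mathcal E_H=\Big\{\frac1n\sum_i\min(H_i^2,D)\ge\bar h^2-2\gamma\Big\}$$
hold simultaneously with high probability.

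Let $z=1+t(1-\bar h^2)$. For every real $u$, Lindeberg's inequality gives
$$\mathbb Ee^{-t(u+G)^2/2}\le z^{-1/2}e^{-tu^2/2z}+C_B\theta\le z^{-1/2}\exp\Big(\gamma-\frac{t\min(u^2,D)}{2z}\Big),$$
once $\theta$ is small in terms of $B$, $D$ and $\gamma$. Conditioning on the $H_i$, we obtain
$$\mathbb E\,1_{\mathcal E_H}e^{-nt\|Z\|_n^2/2}\le\exp\big(-\tfrac n2F_t(h(Z))+(B+1)\gamma n\big).$$
By Markov's inequality,
$$\mathbb P\Big(\mathcal E_H,\ \ t\|Z\|_n^2\le F_t(h(Z))-\frac{2mL}n-2(B+2)\gamma\Big)\le e^{-mL-\gamma n}.$$
Since $\binom pm\le e^{mL+o(n)}$, we may take a union bound over $m$, $U$ and the net.

The singular value bound, another union bound and $\|\zeta\|_n\le2$ show that $\|Z\|_n\le C_B\|Z\|_{L^2}$ on all these subspaces, with high probability. For fixed $U$, both sides of the inequality are then Lipschitz in $t$ and in the coefficients. We pass from the nets and a finite grid of $t$ to all $Z$ and $t$, at a cost of $C_B\gamma$. As $\gamma$ is arbitrary, the lemma follows. ∎

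**Proof of Lemma 3.** Let $|f|\le1$, $Y_u=\mathcal P(u)+\sigma g$ and $F(u)=\mathbb Ef(Y_u)$. Then $F'(u)=\mathbb E\Delta f(Y_u)$. By (9), $\mathbb EF'(\Lambda)=\mathbb Es(Y)f(Y)$ and $|F''|\le C/v$ on $[\lambda_0,\mu]$. Moreover,
$$\mathbb E(Y_u-u)f(Y_u)=(u+\sigma^2)F'(u)+O(1).\tag{12}$$
Indeed, the Poisson part contributes exactly $uF'(u)$. For the Gaussian part, the claim is trivial if $\sigma<1$. If $\sigma\ge1$, it follows from
$$\big\|\sigma^2(e^{g/\sigma-1/(2\sigma^2)}-1)-\sigma g\big\|_{L^2}^2=\sigma^4(e^{1/\sigma^2}-1-\sigma^{-2})\le1 .$$

Conditioning on all the Bernoulli variables except $\chi_j$ and using the bound on $F''$, we get
$$\mathbb E\bar\chi_jF(\Lambda)=\sqrt\kappa\,t_j\,\mathbb EF'(\Lambda)+O(t_j^2/v).\tag{13}$$
Multiply (13) by $\sqrt\kappa\,t_j$, sum over $j$, and add the average of (12) over $u=\Lambda$. We have $\sum_jt_j^3\le\sqrt{2r}\,\tau^3$ and $|\operatorname{Cov}(\Lambda,F'(\Lambda))|\le C\operatorname{Var}(\Lambda)/v\le CR^2$. Therefore
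$$\mathbb E(Y-\mathbb EY)f(Y)=\operatorname{Var}(Y)\,\mathbb Es(Y)f(Y)+O(R^2+R^3\sqrt{rv}).$$
Since $\operatorname{Var}Y\ge cv$, it follows that $\sqrt v\,\|s-\bar s\|_{L^1}\le CR^3(v^{-1/2}+\sqrt r)$, which is negligible. Both $s$ and $\bar s$ have $L^4$ norm at most $C/\sqrt v$, the latter because $Y$ has bounded kurtosis. The first claim follows from (6).

For the other claims, let $p_u$ be the density of $Y_u$, taken with respect to counting measure if $\sigma=0$. Since $\partial_u\log p_u(Y_u)=\mathbb E[\psi|Y_u]$, (9) gives $\int|\partial_up_u^{1/4}|^4\le C/v^2$. By Minkowski's inequality,
$$\int\frac{(p_{u+t}-p_u)^4}{(p_{u+t}+p_u)^3}\le C\int\big(p_{u+t}^{1/4}-p_u^{1/4}\big)^4\le\frac{Ct^4}{v^2}.$$
With $u=\Lambda-t_l\chi_l$, Bayes' formula reads
$$\mathbb E[\bar\chi_l|Y,\chi_{<l}]=\sqrt\kappa\,\frac{p_{u+t_l}-p_u}{qp_{u+t_l}+(1-q)p_u}(Y).$$
By Jensen's inequality, $\|Z\|_{L^4}\le Ct_l/\sqrt v\le CR\sqrt r$. In particular, $\mathbb E|Z|^3=o(r)$.

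Finally, (13) shows that $\sqrt v\,(Z/t_l-\sqrt\kappa\,s)$ has $L^1$ norm at most $CR\sqrt r$. By (6) and the first claim,
$$\|Z\|_{L^2}\le\sqrt\kappa\,t_l\big((\operatorname{Var}Y)^{-1/2}+o(1/\tau)\big).$$
The bound $\operatorname{Var}Y\le C\tau^2$ completes the proof. ∎

## References

- P. Abdalla and G. Kur (2024). Debiased LASSO under Poisson-Gauss model. arXiv:2402.16764.
- P. Bellec and C.-H. Zhang (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* 51.
- J. Chen and Z. Chen (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95.
- V. Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.
- D. Donoho and I. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.
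- D. Donoho, I. Johnstone, A. Maleki and A. Montanari (2011). Compressed sensing over $\ell_p$-balls: minimax mean square error. arXiv:1103.1943.
- Y. Guo, S. Ghosh, H. Weng and A. Maleki (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
- T. S. Han and S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.
- M. Hayashi (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory* 52.
- X. Hunt, P. Reynaud-Bouret, V. Rivoirard, L. Sansonnet and R. Willett (2019). A data-dependent weighted LASSO under Poisson noise. *IEEE Trans. Inform. Theory* 65.
- X. Jiang, G. Raskutti and R. Willett (2014). Minimax optimal rates for Poisson inverse problems with physical constraints. arXiv:1403.6532.
- A. Joseph and A. Barron (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* 60.
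- C. Luneau, J. Barbier and N. Macris (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.
- G. Raskutti, M. Wainwright and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.
- G. Reeves and H. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65.
- G. Reeves, J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- L. Zhou, F. Koehler, D. Sutherland and N. Srebro (2021). Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.
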